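# Non-Gaussian noise in annealing problems: a criterion for convergence to global minima

Claude

*Autonomous unpublished manuscript*

**Abstract** We study noisy gradient schemes on a torus of fixed dimension, as the step tends to zero. The noise does not depend on the state and has independent symmetric coordinates with a common, otherwise arbitrary law. We prove that the stationary distributions concentrate on the global minimizers of every smooth energy with finitely many critical points if and only if the noise satisfies an asymptotic Einstein relation. This is a single condition on its Laplace transform. The same criterion holds for annealing in sufficiently long stages. On the exponential scale, every scheme satisfying it has the Gibbs weights and the Arrhenius time of the Gaussian scheme. In this sense heavy tails cannot accelerate a scheme that is correct for all such energies. We apply the criterion to the α-approximation of Descombes and Zhizhina under slow, regular cooling. The exact condition on the step is $\delta_n=o(\sigma_n^{4/\alpha-2})$ for $0<\alpha\le1$ and $\delta_n=o(\sigma_n^2)$ for $1\le\alpha<2$. For Gaussian noise, $\delta_n\to0$ is enough.

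## 1 Introduction. The choice of noise in annealing algorithms

Bayesian restoration of an image requires the global minimum of a non-convex energy $H$ [1]. A standard method is to follow the gradient of $H$ while adding a noise of slowly decreasing intensity $\sigma$. For Brownian noise in continuous time this works because the process is reversible with respect to the Gibbs measure with density proportional to $e^{-2H/\sigma^2}$ [2, 3]. The admissible speed of cooling is governed by the depth of the deepest false well [4, 5], and it is very low.

A computer uses a positive step $\delta$ and can draw the noise from any law. It is tempting to use heavy tails, so that the process jumps over barriers. Descombes and Zhizhina [6] proposed a double annealing, in which $\sigma$ and $\delta$ both tend to zero. They also introduced the α-approximation, whose noise has density proportional to $e^{-b|u|^\alpha}$, $0<\alpha\le2$. They showed that it approximates the diffusion on bounded time intervals at fixed $\sigma$, and that the Gaussian scheme forgets its initial state under a logarithmic schedule. These results do not say where the schemes converge.

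We ask which noises make a gradient scheme a global optimizer, and whether any of them is faster than the Gaussian one. We work on a torus, with steps tending to zero and with state-independent noise whose coordinates are independent, identically distributed and symmetric. The law of a coordinate $\zeta$ may depend on the step in any way. The answer to the first question is the relation

$$\log \mathrm E\,e^{\beta p\zeta}=\beta\delta\,(p^2+o(1))\quad\text{for all }p\in\mathbb R,$$

which has to hold for some $\beta\to\infty$. It is necessary and sufficient for the stationary distributions to select the global minimizers of all smooth energies with finitely many critical points (theorem 2). It is also the criterion for annealing in long stages (theorem 3). The relation forces the Gibbs and Arrhenius exponents (theorem 1), so on the exponential scale the answer to the second question is negative. For the α-approximation it gives a sharp threshold for the step, which is discontinuous at $\alpha=2$ (theorem 4).

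Sufficient conditions for convergence of discrete annealing driven by Gaussian noise are given in [7, 8, 9]. It is also known that particular non-Gaussian noises destroy the Gibbs picture. Eliazar and Klafter [10] showed that pure-jump Lévy noise does not produce Boltzmann equilibria. Imkeller and Pavlyukevich [11] showed that under power tails the transitions between wells are governed by their widths. For jumps with tails $e^{-|u|^\alpha}$, a change of the exit mechanism at $\alpha=1$ was found in [12]. The closest work is that of Azizian, Iutzeler, Malick and Mertikopoulos [13]. They treat stochastic gradient descent with a fixed sub-Gaussian gradient noise and show that it concentrates on the minimizers of an effective energy, which need not be those of $H$. Each of these works fixes a class of noises. We do not know of an earlier criterion that covers all laws and all scalings at once.

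Our proof of sufficiency follows the method of Freidlin and Wentzell [14] and the theory of chains with rare transitions [15], in a form that allows the law to change at every step. The main new point is necessity, where no large deviation principle is available in advance. We obtain it from explicit test functions on double wells.

Sections 2 and 3 describe the energies and the schemes. Section 4 derives the consequences of the Einstein relation, and section 5 proves the criterion. Section 6 treats the α-approximation, and section 7 discusses the scope of the results.

## 2 A model and its energy landscape

As in [6], grey levels are taken with periodic boundary conditions. After rescaling they form the circle $\mathbb T=\mathbb R/\mathbb Z$, and $|x|\le\frac12$ is the distance from $x\in\mathbb T$ to $0$. The number $m$ of pixels is fixed, and the configuration space is $\Omega=\mathbb T^m$. The observed data are fixed and are omitted from the notation.

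Let $\mathcal H$ be the class of smooth functions on $\Omega$ with finitely many critical points. It contains all Morse functions. We normalize $H\in\mathcal H$ by $\min H=0$. Let $z_1,\dots,z_\nu$ be its critical points, which we identify with their indices, and let $H_i=H(z_i)$. Denote by $G$ the set of global minimizers, and put

$$g=\min_{i\notin G}H_i>0,\qquad O=\{H<g/2\}.$$

Let $S(i,j)$ be the infimum, over continuous paths from $z_i$ to $z_j$, of the maximum of $H$ along the path. Put $S(i,F)=\min_{j\in F}S(i,j)$. The critical depth [4] is

$$c^*=\max_{i\notin G}\big(S(i,G)-H_i\big).$$

## 3 Gradient schemes with an arbitrary noise

We consider the Markov chain

$$X_{n+1}=X_n-\delta_n\nabla H(X_n)+\zeta_n \pmod 1. \tag{1}$$

The vectors $\zeta_n$ are independent. Their coordinates are independent and have a symmetric law $\mu_n$ on $[-\frac12,\frac12]$. This is no restriction on the tails, since a symmetric law on $\mathbb R$ can be reduced modulo 1. Time is measured by $t_n=\sum_{j<n}\delta_j$, and $X(t)=X_n$ for $t_n\le t<t_{n+1}$.

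For a pair $(\delta,\mu)$ and a variable $\zeta$ with law $\mu$, put

$$L(v)=\frac1\delta\log \mathrm E\cosh(v\zeta),\qquad J(r)=\frac1\delta\,\mathrm P(|\zeta|>r),\qquad \theta(a)=\sup\{v\ge0:\ L(v)\le av\}.$$

The function $L$ is even and convex. The ratio $L(v)/v$ is nondecreasing on $(0,\infty)$ and tends to $\operatorname{ess\,sup}|\zeta|/\delta$. If $\theta(a)$ is finite, then $L(\theta(a))=a\theta(a)$. Thus $\theta(a)$ is the Cramér exponent: a walk with steps $\zeta-a\delta$ reaches height $w$ with probability at most $e^{-w\theta(a)}$. From $\cosh y-1\le\frac12y^2e^{|y|}$ we get

$$L(v)\le \tfrac12v^2e^{|v|/2}\,\mathrm E\zeta^2/\delta. \tag{2}$$

**Definition.** A sequence $(\delta_k,\mu_k)$ with $\delta_k\to0$ satisfies the *Einstein relation* if there are $\beta_k\to\infty$ such that

$$L_k(\beta_kp)/\beta_k\to p^2\quad\text{for every }p\in\mathbb R. \tag{E}$$

For Brownian noise of intensity $\sigma$ one has $L(v)=\sigma^2v^2/2$, and (E) holds with the inverse temperature $\beta=2/\sigma^2$.

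By convexity, the convergence in (E) is locally uniform. It implies $\theta_k(a)/\beta_k\to a$. It also implies that, for all $r,C>0$,

$$J_k(r)\le e^{-C\beta_k}\quad\text{for large }k. \tag{3}$$

Indeed, $\delta J(r)(\cosh vr-1)\le e^{\delta L(v)}-1\le\delta L(v)e^{\delta L(v)}$, and we can take $v=\beta p$ with $p>C/r$.

The index $k$ will often be omitted. Unless stated otherwise, limits are taken as $k\to\infty$.

## 4 Convergence under the Einstein relation

Consider a sequence of chains (1), the $k$-th of which uses parameters $(\delta_{k,n},\mu_{k,n})$, $n\ge0$, with $\sum_n\delta_{k,n}=\infty$. We call the sequence *thermal* if, for some $\beta_k\to\infty$ and every $p$,

$$\sup_n\delta_{k,n}\to0,\qquad \sup_n\big|L_{k,n}(\beta_kp)/\beta_k-p^2\big|\to0 .$$

**Theorem 1.** *Let $H\in\mathcal H$. For a thermal sequence the following hold.*

*(a) For any $c>c^*$ and $\varepsilon>0$ there is $\rho>0$ such that*

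$$\mathrm P_x\big(\operatorname{dist}(X(t),G)>\varepsilon\big)\to0,$$

*uniformly over the pairs $(x,t)$ with $t\ge e^{c\beta}$ or $\operatorname{dist}(x,G)\le\rho$.*

*(b) Let $c^*>0$, and let $\tau$ be the time of the first entrance to $O$. Then*

$$\sup_x\mathrm E_x\tau=e^{\beta(c^*+o(1))}.$$

*There is a starting point for which $\mathrm P(\tau\le e^{c\beta})\to0$ for every $c<c^*$.*

*(c) Suppose that the parameters do not depend on $n$, and let $\pi_k$ be any stationary distributions. Then, for every $i$,*

$$\lim_{\rho\to0}\limsup_{k\to\infty}\Big|\beta^{-1}\log\pi_k\{x:\operatorname{dist}(x,z_i)\le\rho\}+H_i\Big|=0 .$$

### 4.1 Large deviations on bounded intervals

For an absolutely continuous path $\varphi$ on $[0,T]$ put

$$I(\varphi)=\frac14\int_0^T|\dot\varphi+\nabla H(\varphi)|^2dt,$$

and put $I=\infty$ for other paths.

**Lemma 1.** *Fix $T$. Take any starting times $t_k'$ and any starting points $X(t_k')=x_k\to x$. The paths $X(t_k'+\cdot)$ on $[0,T]$ satisfy the large deviation principle in the uniform norm with speed $\beta$. The rate function is $I$, restricted to paths starting at $x$.*

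*Proof.* Let $W(t)\in\mathbb R^m$ be the sum of the noise vectors added between the times $t_k'$ and $t_k'+t$. It is a martingale with independent increments, and

$$\beta^{-1}\log \mathrm E\,e^{\beta p\cdot(W(t)-W(t'))}\to(t-t')|p|^2 .$$

By the Gärtner–Ellis theorem, its finite-dimensional distributions have the same large deviations as a Brownian motion of variance $2/\beta$.

Apply Doob's inequality to the exponential of a coordinate of $W$, with $p=r/2h$. On an interval of length $h$, the coordinate moves by more than $r$ with probability at most $2e^{-\beta(r^2/4h+o(1))}$. This gives exponential equicontinuity. Hence $W$ satisfies the large deviation principle in the uniform norm with rate $\frac14\int|\dot w|^2$ (see [16, §§4.2, 5.1]).

By Gronwall's inequality, $X(t_k'+\cdot)$ differs by a deterministic $o(1)$ from the solution of

$$\varphi(t)=x-\int_0^t\nabla H(\varphi)\,du+W(t).$$

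This solution depends continuously on $W$, so the contraction principle applies. ∎

By compactness, the resulting upper and lower bounds are uniform over all starting times and over compact sets of starting points.

Let $V(x,y)$ be the infimum of $I$ over paths of any duration from $x$ to $y$. Adding straight segments shows that $V$ is Lipschitz. If $\check\varphi$ is the time reversal of a path $\varphi$ from $x$ to $y$, then

$$I(\varphi)=I(\check\varphi)+H(y)-H(x). \tag{4}$$

Therefore $R_{ij}=H_i+V(z_i,z_j)$ is symmetric in $i,j$. Applying (4) to the initial pieces of a path gives $R_{ij}\ge S(i,j)$.

**Lemma 2.** *For $i\ne j$, the number $S(i,j)$ is the minimum of $\max_lR_{i_li_{l+1}}$ over the chains $i=i_0,\dots,i_r=j$.*

*Proof.* We have just seen that this minimum is at least $s=S(i,j)$. Take $s'>s$ with no critical value in $(s,s')$. Let $U$ be the component of $\{H<s'\}$ that contains $z_i$ and $z_j$. The gradient flow carries each $x\in U$ to a critical point $\omega(x)\in U$, and $H(\omega(x))\le s$.

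If $y$ is close to $x$, the orbit of $y$ passes close to $\omega(x)$. So $V(\omega(x),\omega(y))\to0$ as $y\to x$. This quantity takes finitely many values, hence it vanishes for $y$ near $x$. For such $y$ the value of $R$ at the pair $\omega(x),\omega(y)$ is at most $s$.

Consider the equivalence relation on critical points generated by $R\le s$. The class of $\omega(x)$ is locally constant on $U$, and therefore constant. ∎

### 4.2 Transitions between critical points

Fix $\eta_0>0$. Take disjoint closed balls $B_i$ of radius $\rho$ around the points $z_i$. If $\rho$ is small enough, then $V$ differs from $V(z_i,z_j)$ by less than $\eta_0/4$ on $B_i\times B_j$. We can also choose $\Delta>0$ such that every point of $B_i$ is joined to $z_j$, in time $\Delta$, by a path with $I\le V(z_i,z_j)+\eta_0/2$. Such a path goes straight to $z_i$, follows a nearly optimal path, and then rests at $z_j$.

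We observe the chain at the times $l\Delta$, $l=0,1,\dots$ An observation with $X(l\Delta)\in B_i$ is called a *visit to $i$*.

Every orbit of the gradient flow converges to a critical point. By compactness there is $l_0$ such that every orbit lies in the interior of some ball at one of the times $\Delta,\dots,l_0\Delta$. So $I$ is bounded away from zero on the paths that avoid these interiors at all those times. By lemma 1, for some $c_1>0$ and from any state,

$$\mathrm P(\text{no visit among the next }l_0\text{ observations})\le e^{-c_1\beta}. \tag{5}$$

In particular, the conditional mean of the number of observations until the next visit is at most $2l_0$.

At a visit to $i$, the conditional probability that the next visit is to $j\ne i$ lies between the numbers

$$e^{-\beta(R_{ij}-H_i\pm\eta_0)} \tag{6}$$

for large $k$. The lower bound is lemma 1 on an interval of length $\Delta$. For the upper bound, iterate (5) a fixed number of times, so that longer waits have negligible probability. Then apply lemma 1 to each of the remaining observation times.

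The sequence of visits is not a Markov chain. The next lemma shows that this does not matter. The stability of state elimination that it uses is familiar for Markov chains [17].

**Lemma 3.** *Let $\eta>0$, and let $\eta_0$ be small enough. For large $k$ the following holds for every nonempty set $F$ and every $i\notin F$. At a visit to $i$, the conditional probability of visiting $F$ before the next visit to $i$ lies between the numbers*

$$e^{-\beta(S(i,F)-H_i\pm\eta)}.$$

*Proof.* Consider the reversible reference chain with conductances $e^{-\beta R_{ij}}$ and transition probabilities

$$q(i,j)=\nu^{-1}e^{-\beta(R_{ij}-H_i)},\qquad j\ne i.$$

The remaining probability is assigned to staying at $i$. By (6), the off-diagonal conditional transition probabilities of the sequence of visits are within a factor $K=\nu e^{\beta\eta_0}$ of $q$.

Erase a state $l$ from both sequences. Condition on the past and on the fact that the sequence of visits leaves $l$ at the next transition. The probability that it goes to $j$ is then within a factor $K^2$ of $q(l,j)/\sum_{j'\ne l}q(l,j')$. Hence the off-diagonal transition probabilities of the two shortened sequences agree within a factor $K^3$.

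Erase in this way all states outside $\{i\}\cup F$. The probability in the lemma is then within a factor $K^{3^\nu}$ of the same probability for the reference chain. The latter equals $\mathcal C/(\nu e^{-\beta H_i})$, where $\mathcal C$ is the effective conductance between $i$ and $F$ [18, ch. 9].

By lemma 2, some chain from $i$ to $F$ has all conductances at least $e^{-\beta S(i,F)}$. Also, some cut between $i$ and $F$ has all conductances at most this number. Consequently

$$\nu^{-1}e^{-\beta S(i,F)}\le\mathcal C\le\nu^2e^{-\beta S(i,F)},$$

and it suffices to take $\eta_0<3^{-\nu}\eta$. ∎

### 4.3 Proof of theorem 1

Take $\eta<g/5$. For each value $s$ of $S(j,G)$, $j\notin G$, put

$$D_s=\{j\notin G:\ S(j,G)\le s\}.$$

By lemma 3, the mean number of visits to $j$ before a visit to $G$ is at most $e^{\beta(S(j,G)-H_j+\eta)}$. Together with (5), this gives two bounds, valid from any state and at any time:

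- the mean number of observations until a visit to $G$ is at most $M=\lceil e^{\beta(c^*+2\eta)}\rceil$;
- the mean number of observations until a visit outside $D_s$ is at most $M_s=\lceil e^{\beta(s-g+2\eta)}\rceil$.

By Markov's inequality and the Markov property, these waiting times exceed $u$ with probability at most $2^{1-u/2M}$ and $2^{1-u/2M_s}$, respectively.

*(a)* Assume also that $c^*+3\eta<c$. Choose $\rho$ so small that the maximum of $H$ on the balls around $G$ is less than its minimum on $\{\operatorname{dist}(\cdot,G)\ge\varepsilon\}$. Let $l=\lfloor t/\Delta\rfloor$. There are three possibilities for the observations $0,\dots,l$.

First, there may be no visit to $G$. This has probability at most $2^{1-l/2M}$, which tends to zero if $t\ge e^{c\beta}$. It is impossible if $\operatorname{dist}(x,G)\le\rho$.

Second, the last visit may be to $G$. By (5), outside an event of vanishing probability this visit is among the last $l_0$ observations. The event $\operatorname{dist}(X(t),G)>\varepsilon$ then requires $H$ to rise by a fixed amount in a bounded time. By (4) and lemma 1, its probability tends to zero.

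Third, the last visit to $G$ may occur at observation $l-u$ and be followed by other visits. Let $s$ be the largest value of $S(j,G)$ among these later visits. Then the process reaches $\{j\notin G:S(j,G)=s\}$ before returning to $G$. By lemma 3, this has probability at most $e^{-\beta(s-\eta)}$. The process also makes no visit outside $D_s$ during $u$ observations. Hence the third possibility has probability at most

$$\sum_s\sum_{u\ge1}\min\big\{e^{-\beta(s-\eta)},\,2^{1-u/2M_s}\big\}\le C\beta\sum_sM_se^{-\beta(s-\eta)}\le e^{-\beta(g-4\eta)}.$$

This tends to zero, and (a) follows.

*(b)* For small $\rho$ the balls around $G$ lie in $O$, so $\mathrm E_x\tau\le\Delta M$.

For the lower bound, start at a point $z_i$, $i\notin G$, with $S(i,G)-H_i=c^*$. By lemma 3, a visit to $G$ occurs before time $t$ with probability at most $(1+t/\Delta)e^{-\beta(c^*-\eta)}$. The gradient flow attracts the closure of $O$ uniformly to $G$. So, by lemma 1, an entrance to $O$ is followed within a bounded time by a visit to $G$, with probability tending to one. Therefore $\mathrm P(\tau\le e^{\beta(c^*-2\eta)})\to0$. Since $\eta$ is arbitrary, (b) follows.

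*(c)* Start the chain from $\pi_k$ and fix $i\ne j$. Count the visits to $i$ that are followed by a visit to $j$ before the next visit to $i$. Count also the visits to $j$ with the reverse property. The two kinds alternate, so among the first $l$ observations their numbers differ by at most one.

Take expectations, apply lemma 3, divide by $l$ and let $l\to\infty$. Since $S(i,j)=S(j,i)$, the ratio $\pi_k(B_i)/\pi_k(B_j)$ lies between the numbers $e^{-\beta(H_i-H_j\pm2\eta)}$. By (5), $\sum_i\pi_k(B_i)\ge1/(2l_0)$. Hence

$$|\beta^{-1}\log\pi_k(B_i)+H_i|\le3\eta$$

for large $k$. This holds for every sufficiently small $\rho$. ∎

## 5 The criterion of convergence

For constant parameters, the chain (1) is a Feller chain on a compact space, so it has a stationary distribution. We do not assume that this distribution is unique.

**Theorem 2.** *Let $\delta_k\to0$, and let $\mu_k$ be arbitrary symmetric laws. The following are equivalent.*

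*(i) For every $H\in\mathcal H$, any stationary distributions $\pi_k$ of the chains with constant parameters $(\delta_k,\mu_k)$ satisfy*

$$\pi_k\{\operatorname{dist}(\cdot,G)>\varepsilon\}\to0\quad\text{for all }\varepsilon>0.$$

*(ii) The Einstein relation (E) holds.*

*Moreover, let $N_k$ be positive integers. These chains satisfy*

$$\sup_x\mathrm P_x\big(\operatorname{dist}(X_{N_k},G)>\varepsilon\big)\to0\quad\text{for all }H\in\mathcal H,\ \varepsilon>0 \tag{7}$$

*if and only if (E) holds and $\beta_k^{-1}\log(N_k\delta_k)\to+\infty$.*

Next we consider annealing in stages. A single chain uses $(\delta_k,\mu_k)$ for $N_k$ steps, successively for $k=1,2,\dots$ The duration of stage $k$ is $T_k=N_k\delta_k$. We say that the cooling is *slow* if

$$T_k\to\infty\quad\text{and}\quad\theta_k(a)=o(\log T_k)\ \text{ for every }a>0. \tag{8}$$

Informally, a stage is long enough for the noise to climb any fixed slope. Under (E), condition (8) is the usual condition $\beta_k=o(\log T_k)$.

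**Theorem 3.** *Let $\delta_k\to0$, and let the cooling be slow. Then $\operatorname{dist}(X_n,G)\to0$ in probability for every $H\in\mathcal H$ and every starting point if and only if (E) holds.*

*If (E) holds, then for a given $H$ condition (8) can be replaced by $\liminf\beta_k^{-1}\log T_k>c^*$.*

### 5.1 Necessity on the circle

Let $\mathcal H_0$ be the set of smooth even functions $h$ on $\mathbb T$ that have finitely many critical points and the unique global minimizer $0$. If $H(x)=\sum_ih(x_i)$, then the first coordinate of (1) is the one-dimensional chain with energy $h$. Let $P_k$ be the transition operator of this chain for the parameters $(\delta_k,\mu_k)$, and put $\mathcal A_k=(P_k-1)/\delta_k$.

**Proposition.** *Let $\delta_k\to0$, and let numbers $T_k$ satisfy (8). Suppose that for every $h\in\mathcal H_0$ there are probability measures $\pi_k$ on $\mathbb T$ that converge weakly to the point mass at $0$ and, for large $k$, satisfy*

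$$\pi_k(\mathcal A_kf)\le\frac{\max f-\min f}{T_k}\quad\text{for all continuous }f. \tag{9}$$

*Then (E) holds.*

*Proof.* Write $x'=x-\delta h'(x)$.

*Step 1: the noise is small.* Take $h=f=1-\cos2\pi x$. Then

$$\mathcal Af(x)=\frac{\cos2\pi x-\cos2\pi x'}{\delta}+\frac{1-\mathrm E\cos2\pi\zeta}{\delta}\,\cos2\pi x'.$$

The first term is at most $2\pi|h'(x)|$ in absolute value, so its mean under $\pi_k$ tends to zero. The mean of $\cos2\pi x'$ tends to one. Since $1-\cos2\pi\zeta\ge8\zeta^2$, inequality (9) gives $\mathrm E\zeta^2/\delta\to0$. By (2),

$$\theta(a)\to\infty\quad\text{for every }a>0. \tag{10}$$

*Step 2: an estimate in the false well.* A superscript $r$ will refer to the truncated noise $\zeta\mathbf 1_{\{|\zeta|\le r\}}$. We have $\theta^r(a)\ge\theta(a)$, and

$$0\le L(v)-L^r(v)\le J(r)e^{|v|/2},\qquad|\mathcal Af-\mathcal A^rf|\le J(r)(\max f-\min f). \tag{11}$$

We say that $h\in\mathcal H_0$ has a *ridge at $w$* if $h'>0$ on $(0,w)$ and $h'<0$ on $(w,\frac12)$. Then $\frac12$ is a local minimizer that is not global. For large $k$, the map $x\mapsto x'$ is an increasing homeomorphism that fixes $0$, $\pm w$ and $\frac12$. Put

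$$d(x)=\tfrac12-|x|,\qquad C_v(x)=\cosh(v\,d(x)).$$

Let $\kappa>0$ and $w<u<\frac12-\kappa$. Suppose that $h'\le-b'<-b<0$ on $[u,\frac12-\kappa]$. Suppose also that $v=v_k\to\infty$ and $L^r(v)\le bv$, where $r$ may depend on $k$. We claim that, for large $k$,

$$\mathcal A^rC_v(x)\le e^{2\kappa v}\quad\text{for }|x|\ge u. \tag{12}$$

For these $x$ we have $d(x')=d(x)-\delta|h'(x)|\ge0$. By the symmetry of the noise,

$$P^rC_v(x)\le\cosh(v\,d(x'))\,e^{\delta L^r(v)}\le\cosh(v\,d(x'))\,e^{\delta bv}.$$

If $d(x)\ge\kappa$, then

$$\log C_v(x)-\log C_v(x')\ge v\delta b'\tanh(v\kappa/2)\ge v\delta b,$$

and so $\mathcal A^rC_v(x)\le0$. If $d(x)<\kappa$, then

$$\mathcal A^rC_v(x)\le e^{\kappa v}\,bv\,e^{\delta bv}\le e^{2\kappa v}.$$

This proves (12).

*Step 3: large jumps are rare.* Fix $0<r\le\frac1{10}$ and $b>0$. We show that

$$\theta^r(b)=o(\log T)\quad\text{and}\quad J(r)\le e^{-\theta^r(b)/3}\ \text{ for large }k. \tag{13}$$

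We use a global well so narrow that any large jump leaves it. Put $u=r/2$ and $\kappa=\frac1{20}$. Take $h$ with a ridge at $r/4$ and with $h'\le-b-1$ on $[u,\frac12-\kappa]$. The walls of the well at $0$ are made steep enough that $h(0)<h(\frac12)$. Let

$$v=\min\{\theta^r(b),\log T\},\qquad f=\big(1-C_v/C_v(u)\big)^+ .$$

By (10), $v\to\infty$.

For $|x|\le u$ we have $f(x)=0$, so $\mathcal A^rf(x)\ge0$. For $|x|\ge u$, the function $1-C_v/C_v(u)$ equals $f$ at $x$ and lies below $f$ everywhere. So (12) gives

$$\mathcal A^rf(x)\ge-2e^{-v(1/2-u-2\kappa)}\ge-e^{-v/3}.$$

By (11), $\mathcal Af\ge-e^{-v/3}-J(r)$ on the whole circle.

If $|x|\le r/4$, a jump larger than $r$ ends at distance at least $3r/4$ from $0$. There $f\ge1-2e^{-vr/4}\ge\frac12$. Hence $\mathcal Af(x)\ge J(r)/2$ for these $x$. They have $\pi_k$-measure at least $0.9$ for large $k$, and (9) yields

$$0.45\,J(r)-0.1\,\big(J(r)+e^{-v/3}\big)\le1/T\le e^{-v}.$$

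Thus $J(r)\le e^{-v/3}$ for large $k$.

Now (11) gives $L(v/2)\le bv/2+1\le(b+1)v/2$. So $v\le2\theta(b+1)=o(\log T)$ by (8). In particular $v=\theta^r(b)$ for large $k$, and (13) follows.

Apply (13) with $r=1/j$ and $b=j$, and let $j=j(k)$ tend to infinity slowly enough. We obtain truncation levels $r_k\to0$. Denote the corresponding objects by $\bar L$, $\bar\theta$, $\bar P$, $\bar{\mathcal A}$, and put $\bar J=J(r_k)$. Since $\bar\theta$ is nondecreasing, for every fixed $a>0$ we have

$$\bar\theta(a)\to\infty,\qquad\bar\theta(a)=o(\log T),\qquad\bar J\le e^{-\bar\theta(a)/3}\ \text{ for large }k. \tag{14}$$

*Step 4: the Cramér exponent is linear in the slope.* We claim that

$$\liminf\frac{\bar\theta(a)}{\bar\theta(b)}\ge\frac ab\quad\text{whenever }a>b/2>0. \tag{15}$$

Suppose not. Then along a subsequence the numbers $v_1=\bar\theta(a)$ and $v_2=\bar\theta(b)$ satisfy $v_1\le\lambda v_2$, with some $0<\lambda<a/b$. We construct a double well whose deeper part is the easier one to leave.

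The number $w_0=b/(2a+2b)$ is less than $\frac13$ and solves $aw_0=b(\frac12-w_0)$. Choose $w$ slightly larger than $w_0$, and then a small $\kappa>0$, so that

$$aw>b(\tfrac12-w),\qquad w+3\kappa<\tfrac13,\qquad\lambda(w+3\kappa)<\tfrac12-w-3\kappa. \tag{16}$$

Put $u=w+\kappa$. By the first inequality in (16), there are $a'<a$, $b'>b$ and a function $h\in\mathcal H_0$ with a ridge at $w$ such that

$$h'\le a'\ \text{ on }[0,w],\qquad h'=-b'\ \text{ on }[u,\tfrac12-\kappa].$$

Indeed, the rise of $h$ on $[0,w]$ can be made close to $aw$, while its fall on $[w,\frac12]$ is kept at most $b'(\frac12-w)$.

With $K=e^{2\kappa v_1}$, define

$$f_1(x)=\frac{\cosh(v_1|x|)}{\cosh(v_1u)},\qquad f_2(x)=1+K\Big(1-\frac{C_{v_2}(x)}{C_{v_2}(u)}\Big).$$

Let $f=f_1$ for $|x|\le u$ and $f=f_2$ for $|x|\ge u$. This function is continuous, and $0\le f\le2K$.

We compare the two pieces for large $k$. The logarithmic derivative of $f_1$ lies in $[0,v_1]$ on $[0,\frac12]$. That of $C_{v_2}$ is at most $-v_2/2$ on $[0,u+\kappa]$. So for $0\le y\le\kappa$,

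$$f_1(u+y)\le1+v_1e^{\kappa v_1}y\le1+Ky\le1+K(1-e^{-v_2y/2})\le f_2(u+y).$$

For $0\le y\le u$,

$$f_1(u-y)\ge1-v_1y\ge1-Kv_2y/2\ge f_2(u-y).$$

Thus $f\ge f_1$ on $\{|x|\le u+\kappa\}$, and $f\ge f_2$ everywhere.

Let $|x|\le u$. For large $k$, one step of the truncated chain stays in $\{|x|\le u+\kappa\}$. We have $|x'|\ge|x|-\delta a'$ and $\bar L(v_1)=av_1$. Therefore

$$\bar Pf(x)\ge\bar Pf_1(x)=f_1(x')\,e^{\delta av_1}\ge f_1(x)\,e^{\delta(a-a')v_1}.$$

It follows that

$$\bar{\mathcal A}f(x)\ge(a-a')v_1f_1(x)\ge e^{-v_1u}.$$

For $|x|\ge u$, inequality (12) gives

$$\bar{\mathcal A}f(x)\ge\bar{\mathcal A}f_2(x)\ge-2Ke^{-v_2(1/2-w-3\kappa)}.$$

Insert these bounds into (9), using (11). Since $Ke^{v_1u}=e^{v_1(w+3\kappa)}$, we obtain

$$\pi_k\{|x|\le u\}\le2e^{v_1(w+3\kappa)}\Big(\frac1T+\bar J+e^{-v_2(1/2-w-3\kappa)}\Big).$$

All three terms on the right tend to zero, by (14) and (16). But the left side tends to one. This contradiction proves (15).

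*Step 5: conclusion.* If $\frac12<a/b<2$, we can apply (15) in both orders. So $\bar\theta(a)/\bar\theta(b)\to a/b$. Multiplying finitely many such ratios extends this to all $a,b>0$.

Put $\beta=\bar\theta(1)$. If $0<a<p<b$, then $\bar\theta(a)<\beta p<\bar\theta(b)$ for large $k$, and hence

$$a\beta p\le\bar L(\beta p)\le b\beta p.$$

Thus $\bar L(\beta p)/\beta\to p^2$. Finally, by (11) and (14),

$$0\le L(\beta p)-\bar L(\beta p)\le\exp\big(\beta p/2-\bar\theta(3p)/3\big)\to0 .$$

This proves (E). ∎

### 5.2 Proofs of theorems 2 and 3

*Proof of theorem 2.* Assertion (ii) implies (i) by theorem 1(a), applied to the chain started from $\pi_k$.

Assume (i). We first show that $\operatorname{ess\,sup}|\zeta|/\delta\to\infty$. Otherwise $|\zeta|\le b\delta$ along a subsequence, for some $b$. Take $h$ and $u$ as in step 3. Since $h'(u)<-b$ and $x\mapsto x'$ is increasing, the arc $\{|x|\ge u\}$ is invariant for the chain. Its $m$-th power then carries a stationary distribution for $H=\sum_ih(x_i)$, contrary to (i).

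So for every $a$ the number $\theta_k(a)$ is finite for large $k$. We can therefore choose $T_k$ growing fast enough for (8) to hold. The first marginals of stationary distributions satisfy (9), because the left side vanishes. The proposition gives (E).

If (E) holds and $\beta_k^{-1}\log(N_k\delta_k)\to\infty$, then (7) follows from theorem 1(a). Conversely, (7) implies (i), and hence (E). If $\log(N_k\delta_k)\le c\beta_k$ along a subsequence, then theorem 1(b) contradicts (7) for any $H$ with $c^*>\max(c,0)$. ∎

*Proof of theorem 3.* Suppose that convergence holds for all $H\in\mathcal H$. Take $H=\sum_ih(x_i)$, and let $\pi_k$ be the average of the laws of the first coordinate over the $N_k$ steps of stage $k$. These measures converge to the point mass at $0$. They satisfy (9), since the sum of the mean increments of $f$ telescopes. The proposition gives (E).

Conversely, assume (E) and $\liminf\beta_k^{-1}\log T_k>c^*$. The latter follows from (E) and (8). Given $\varepsilon$, take $\rho$ from theorem 1(a). The same assertion, with $\rho$ in place of $\varepsilon$, shows that stage $k$ ends within distance $\rho$ of $G$ with probability tending to one. Starting from there, $\mathrm P(\operatorname{dist}(X_n,G)>\varepsilon)$ tends to zero uniformly over the steps of stage $k+1$. ∎

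**Remark.** Theorems 1 and 2 rule out acceleration in the following sense. Take any sequence of schemes with constant parameters that is correct for all energies, as in (i). Let $z_i$ be a local minimizer that is not global, and let $p_k$ be the stationary weight of its $\rho$-neighborhood. Then the worst-case mean time to reach $O$ is

$$p_k^{-c^*/H_i+o(1)},$$

where $o(1)$ vanishes as $k\to\infty$ and then $\rho\to0$. The exponent does not depend on the noise. The number of iterations is larger by the factor $1/\delta_k$. By lemma 4 below, Gaussian noise allows $\delta_k=1/\beta_k$, and so it attains the best possible exponent for the number of iterations as well.

## 6 The α-approximation

Let $\xi$ have variance one and density proportional to $e^{-c_0|u|^\alpha}$, where $0<\alpha\le2$. The α-approximation of [6] is the scheme (1) in which each coordinate of the noise is distributed as

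$$\zeta=s\xi\pmod1,\qquad s=\sigma\sqrt\delta .$$

The case $\alpha=2$ is the Euler scheme. For $\alpha<2$ put

$$\omega=\min(\alpha,1),\qquad\gamma=4/\omega-2 .$$

**Theorem 4.** *Let $\sigma_n\to0$ and $\delta_n\to0$. Assume that $\sigma_n^2\log n\to\infty$, that $\delta_n\ge n^{-c}$ for some $c<1$ and all large $n$, and that*

$$\Big|\frac{\sigma_{n+1}}{\sigma_n}-1\Big|+\Big|\frac{\delta_{n+1}}{\delta_n}-1\Big|=O(1/n). \tag{17}$$

*If $\alpha=2$, then $\operatorname{dist}(X_n,G)\to0$ in probability for every $H\in\mathcal H$ and every starting point. If $\alpha<2$, this property holds if and only if*

$$\delta_n=o(\sigma_n^\gamma).$$

For $\alpha<1$ the threshold is the point where one large jump, of cost $s^{-\alpha}$, becomes as cheap as a diffusive climb, of cost $\sigma^{-2}$. The same competition occurs in Nagaev's theorem on sums of independent variables [19].

**Lemma 4.** *Let $\sigma,\delta\to0$. For $\alpha=2$, relation (E) always holds. For $\alpha<2$, it holds if and only if $\delta=o(\sigma^\gamma)$. Whenever it holds, $\beta\sim2/\sigma^2$. For every $\alpha\in(0,2]$ and $a>0$ we have $\theta(a)=O(\sigma^{-2})$.*

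*Proof.* Note that $|\zeta|\le\min(s|\xi|,\frac12)$, and that $\zeta=s\xi$ when $s|\xi|<\frac12$.

Let $\alpha=2$ and $v=2p/\sigma^2$. Then

$$e^{v^2s^2/2}\,\mathrm P\big(|vs^2+s\xi|<\tfrac12\big)\le\mathrm E\cosh v\zeta\le e^{v^2s^2/2}.$$

Since $vs^2=2p\delta\to0$, the probability is $1-O(s^2)$. This gives (E) with $\beta=2/\sigma^2$.

Let $\alpha<2$. Since $|\zeta|\le(s|\xi|)^\omega$, for $v>0$ we have

$$\tfrac12v^2\,\mathrm E\zeta^2\le\mathrm E\cosh v\zeta-1\le\tfrac12v^2s^2\,\mathrm E\big[\xi^2e^{vs^\omega|\xi|^\omega}\big].$$

Also $\mathrm E\zeta^2\sim s^2$. By dominated convergence,

$$L(v)\sim\sigma^2v^2/2\quad\text{whenever }vs^\omega\to0. \tag{18}$$

The condition $\delta=o(\sigma^\gamma)$ is equivalent to $s^\omega/\sigma^2\to0$. So it implies (E) with $\beta=2/\sigma^2$.

Conversely, assume (E). It suffices to prove that $\beta s^\omega\to0$. Then (18) gives $\beta\sim2/\sigma^2$, and hence $s^\omega/\sigma^2\to0$.

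For small $s$ we have $\mathrm P(|\zeta|>\frac14)\ge e^{-Cs^{-\alpha}}$. So (3) gives $\beta s^\alpha\to0$. This settles the case $\alpha\le1$.

Let $1<\alpha<2$. Put $y=\beta s$ and $M(v)=\log\mathrm Ee^{v\xi}$. We must show that $y\to0$. By (E), $L(\beta p)/L(\beta)\to p^2$.

If $y\to y_0\in(0,\infty)$ along a subsequence, then dominated convergence gives $M(y_0p)=p^2M(y_0)$ for all $p$. So $\xi$ is Gaussian, which is false.

Suppose that $y\to\infty$ along a subsequence. Put $\alpha'=\alpha/(\alpha-1)>2$. Then

$$\delta L(\beta)\le M(y)\le Cy^{\alpha'}.$$

For a lower bound at $\beta p$, restrict the expectation to $\xi\in[z,z+1]$, where $z=\kappa(yp)^{1/(\alpha-1)}$ and $\kappa$ is a small constant. On this event $\zeta=s\xi$, since $sz=\kappa(p\beta s^\alpha)^{1/(\alpha-1)}\to0$. We get

$$\delta L(\beta p)\ge ypz-c_0(z+1)^\alpha-O(1)\ge c_2(yp)^{\alpha'},$$

where $c_2>0$ does not depend on $p$. Hence $p^2\ge(c_2/C)p^{\alpha'}$ for all $p>0$, which is false. Thus $y\to0$.

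It remains to bound $\theta(a)$. Let $v=C/\sigma^2$ with $C$ fixed, and put $y=vs$. If $y\le y_1$, then

$$\delta L(v)\ge\log(1+y^2/4)\ge c_3y^2,$$

with $c_3$ depending only on $y_1$. If $y\ge y_1$, restrict the expectation to $\xi\in[\kappa y,\kappa y+1]$. Again $\zeta=s\xi$ there, since $sy=C\delta\to0$. For small $\kappa$ and large $y_1$, both depending only on $\alpha$, this gives

$$\delta L(v)\ge\kappa y^2-c_0(\kappa y+1)^2-O(1)\ge\kappa y^2/2.$$

In both cases $L(v)/v\ge c_4C$, where $c_4>0$ does not depend on $C$. So $\theta(a)\le C/\sigma^2$ as soon as $c_4C>a$. ∎

*Proof of theorem 4.* Suppose that $\alpha=2$ or $\delta_n=o(\sigma_n^\gamma)$. Consider the last $\lceil n^{(1+c)/2}\rceil$ steps before step $n$. By (17), the parameters on this interval are $(1+o(1))$ times their values at $n$. Continue the interval with constant parameters. By lemma 4, we obtain a thermal sequence indexed by $n$, with $\beta=2/\sigma_n^2=o(\log n)$. The duration of the interval is at least $\frac12n^{(1-c)/2}$, so theorem 1(a) gives convergence.

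Now let $\alpha<2$. Suppose that convergence holds for all $H\in\mathcal H$, and that $\delta_n\ge\kappa\sigma_n^\gamma$ along a subsequence, with $\kappa>0$. Along this subsequence $1/\delta_n=O((\log n)^{\gamma/2})$. Take $H=\sum_ih(x_i)$. Let $\pi_n$ be the average of the laws of the first coordinate of $X_j$ over $n\le j<n+\lfloor\sqrt n\rfloor$.

The density $\phi$ of $\xi$ is absolutely continuous, and $\int(1+|u|)|\phi'(u)|\,du<\infty$. Hence, for these $j$, the total variation distance between $P_j(x,\cdot)$ and $P_n(x,\cdot)$ is at most

$$C\Big(\Big|\frac{s_j}{s_n}-1\Big|+\frac{|\delta_j-\delta_n|}{s_n}\Big)=O\Big(\sqrt{\frac{\log n}{n}}\Big).$$

Telescoping the mean increments of $f$ now gives (9), with $T_n=n^{1/3}$. Condition (8) holds by the last assertion of lemma 4. The proposition yields (E) along the subsequence. By lemma 4, $\delta_n=o(\sigma_n^\gamma)$ along it, which is a contradiction. ∎

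**Remark.** The ergodicity condition of [6] is $\sigma_n^2\delta_n\ge\mathrm{const}/\log n$. Together with (17) and $\sigma_n,\delta_n\to0$, it implies the hypotheses of theorem 4. So under this condition the Euler scheme does find the global minimum of every $H\in\mathcal H$.

The other α-approximations need not do so. Take $\sigma_n^2=(\log n)^{-a}$ and $\delta_n=(\log n)^{-b}$, with $0<a<1$ and $b>0$. For $1\le\alpha<2$, the scheme is correct for all energies exactly when $b>a$. For $\alpha\le1$, it is correct exactly when $b>a(2/\alpha-1)$.

## 7 Scope of the results

Stable noise fails under every scaling. Let $\zeta=s\xi\pmod 1$, where $\xi$ is symmetric stable of index less than 2, and suppose that (E) holds. Then $s\to0$ by (3), and the power tail gives $\mathrm E\zeta^2\le C\,\mathrm P(|\zeta|>\frac14)$. Inequalities (2) and (3) now imply $L(\beta)\to0$, contrary to (E). The proof of necessity uses only the law of one coordinate, so this conclusion also applies to isotropic stable noise.

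The criterion concerns correctness for all energies in $\mathcal H$. A noise that violates it may still succeed on a particular energy, and may be faster there. The dimension $m$ is fixed, and we claim no uniformity in the size of the image. Schemes with an acceptance step [20] or with a noise that depends on the state [21] are not covered. Theorems 1 and 2 show that, among symmetric noises with independent identically distributed coordinates, no choice of the law alone improves the Arrhenius exponent of a scheme that is correct for all energies.
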